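\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\title{Constant factor approximations for Clustering with\\ Arbitrary Lower and Upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The known constant factor approximations for clustering with both a lower and an upper bound on cluster sizes assume that one of the bounds is the same for all centers. We remove this assumption. For $k$-median, facility location and $k$-facility location with arbitrary bounds at each facility, we give a constant factor approximation that opens at most $k$ facilities, meets every lower bound, and violates the upper bounds by a factor of $2+\epsilon$. For $k$-center and $k$-supplier the violation is $2$.

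We also show that any violation below $2$ for $k$-median would give a true constant factor approximation for capacitated $k$-median.\\

\textbf{Keywords:} $k$-Median, Facility Location, $k$-Center, Non-uniform Bounds, Approximation.
\end{abstract}

\section{Introduction}

Lower bounds on cluster sizes model anonymity or the least scale at which a facility is viable. Upper bounds model capacity. Both usually depend on the facility: a clinic and a hospital have different ranges, and the two ranges need not overlap.

Gupta, Grover and Dabas~\cite{GGD} studied the Lower and Upper bounded versions of $k$-Median (LUkM), Facility Location (LUFL), $k$-Facility Location (LUkFL), $k$-Supplier (LUkS) and $k$-Center (LUkC). They solve one instance without the upper bounds and one without the lower bounds, and merge the two solutions. The result meets the lower bounds $L_i$ and violates the upper bounds $U_i$ by a small factor, $2+\epsilon$ in the case of LUkM.

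Their method needs one of the bounds to be uniform, which ensures $L_i\le U_{i'}$ for all $i,i'$. Without this, the two relaxed instances say little about the original one. Take $k=2$ and two distant points. Each point has $H$ clients, a facility with $L=U=1$ and a facility with $L=U=2H$. Both relaxations cost zero. Yet for large $H$, every solution that meets the lower bounds and has constant violation must move $H$ clients.

We obtain guarantees of the same kind for all five problems with no assumption on the bounds. Our main result is the following. Here $\OPT$ is the cost of the best solution that violates nothing.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1]$ there is a deterministic algorithm for LUkFL, and hence for LUkM and LUFL, with arbitrary lower bounds, upper bounds and opening costs, that runs in time polynomial in the input size and $1/\epsilon$. It opens at most $k$ facilities, assigns between $L_i$ and $\lceil(2+\epsilon)U_i\rceil$ clients to each open facility $i$, and has cost $O(1/\epsilon^{17})\cdot\OPT$.
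\end{theorem}

We have not optimised the exponent or the hidden constant, which is very large. The bottleneck objectives turn out to be much easier.

\begin{theorem}\label{thm:center}
LUkS and LUkC with arbitrary bounds have a polynomial time $15$-approximation that opens at most $k$ centers, meets the lower bounds and violates the upper bounds by a factor of $2$.
\end{theorem}

Table~\ref{tab} compares these results with those of~\cite{GGD}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|l|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Gupta et al.~\cite{GGD}}} & \multicolumn{2}{c|}{\textbf{This paper}}\\ \hline
\textbf{Problem} & Bounds & Violation & Bounds & Violation\\ \hline
LUkM & one uniform & $2+\epsilon$ & arbitrary & $2+\epsilon$\\ \hline
LUkFL & uniform upper & $3+\epsilon$ & arbitrary & $2+\epsilon$\\ \hline
LUFL & one uniform & $2$ & arbitrary & $2+\epsilon$\\ \hline
LUkS, LUkC & one uniform & $2$ & arbitrary & $2$\\ \hline
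\end{tabular}
\caption{Constant factor approximations that respect $k$ and the lower bounds, with no gap assumed between $L_i$ and $U_i$.}
\label{tab}
\end{table}

The number $2$ in Theorem~\ref{thm:main} is a natural limit. Going below it is at least as hard as approximating Upper bounded $k$-Median (UkM), with non-uniform hard capacities, without any violation. The best published ratio for that problem is $O(\log k)$~\cite{ABMMW,DaiLi}.

\begin{theorem}\label{thm:barrier}
Let $\alpha$ and $\beta<2$ be constants. Suppose LUkM with arbitrary bounds has a polynomial time $\alpha$-approximation that respects $k$ and the lower bounds and assigns at most $\lceil\beta U_i\rceil$ clients to each facility $i$. Then UkM has a polynomial time $2\alpha$-approximation that violates nothing.
\end{theorem}

If the lower bounds may also be violated slightly, the first phase of our algorithm already goes below $2$.

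\begin{corollary}\label{cor:two}
LUkFL with arbitrary bounds has a polynomial time $O(1/\epsilon^8)$-approximation that opens at most $k$ facilities and assigns between $\lfloor(1-\epsilon)L_i\rfloor$ and $\lceil(1+\epsilon)U_i\rceil$ clients to each open facility $i$.
\end{corollary}

\subsection{Related Work}

For facility location with lower bounds alone, Svitkina~\cite{Svitkina} and Ahmadian and Swamy~\cite{AS} gave true constant factor approximations for uniform bounds, and Li~\cite{Li} gave one for general bounds. All three reduce to capacitated facility location by treating a shortage of clients as a demand and the closing of a facility as a supply. Our repair phase extends this reduction.

For UkM with non-uniform capacities, Byrka et al.~\cite{BFRS} obtained a constant factor with violation $3+\epsilon$. They left open the case in which the opening costs are non-uniform too, which our results include. Demirci and Li~\cite{DL} reduced the violation for UkM to $1+\epsilon$, and Dai and Li~\cite{DaiLi} recently simplified that result. Both papers strengthen the LP on isolated regions of the metric, an idea that we also use.

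With bounds on both sides, Friggstad et al.~\cite{FRS} treated facility location with uniform upper bounds, violating both bounds. Gupta et al.~\cite{GGD21} met the lower bounds when both bounds are uniform. Ding et al.~\cite{DHHL} and R\"osner and Schmidt~\cite{RS} gave true approximations for LUkC and LUkS with uniform lower bounds. We know of no published constant factor approximation that respects $k$ and the lower bounds when both bounds are non-uniform.

\subsection{High Level Idea}

We first compute a \emph{draft}, a solution that misses both bounds by a tiny fraction. A fractional facility is easy to round if many more clients lie nearby than it serves, because they can share the rounding error. Every other facility lies in an \emph{island}, a region with a thin boundary, on which dynamic programming chooses the facilities jointly.

We then \emph{repair} the lower bounds. The difficult case is a facility that serves an island almost alone and is a few clients short. Fetching those clients may be too expensive. We must then split the facility into several smaller ones, which threatens the bound $k$. Three facts together pay for the splits.
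\begin{itemize}
\item The draft can be made \emph{stable}. If it opens $k-s$ facilities, then the optimum uses at most $3s/2$ extra facilities on the difficult islands.
\item Doubling the upper bounds halves this number to $3s/4$.
\item A repair can be found that loses a constant in cost but only $4/3$ in the number of extra facilities.
\end{itemize}

\subsection{Organisation of the Paper}

Section~\ref{sec:frame} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:two}. Section~\ref{sec:center} proves Theorem~\ref{thm:center}, and Section~\ref{sec:barrier} proves Theorem~\ref{thm:barrier}. Section~\ref{sec:concl} lists what remains open.

\section{Framework for Arbitrary Lower and Upper Bounds}\label{sec:frame}

\noindent{\bf Problem Definitions:} We are given a set $\mathcal C$ of $n$ clients, a set $\mathcal F$ of facilities, a metric $d$ on $X=\mathcal C\cup\mathcal F$ and an integer $k$. Distinct points may be co-located. Facility $i$ has an opening cost $f_i\ge0$ and integer bounds, without loss of generality $1\le L_i\le U_i\le n$. A solution opens at most $k$ facilities and assigns every client to one of them, so that each open facility $i$ has load in $[L_i,U_i]$. We assume that a solution exists.
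\begin{itemize}
\item {\bf LUkFL} minimises the opening cost plus the service cost, which is the sum of the assignment distances. {\bf LUkM} is the case $f\equiv0$, and {\bf LUFL} is the case $k=|\mathcal F|$.
\item {\bf LUkS} minimises the largest assignment distance. {\bf LUkC} is the case $\mathcal F=\mathcal C$.
\end{itemize}

This section deals with LUkFL. Let $B(v,r)$ be the closed ball in $X$. For $S\subseteq X$, let $n(S)$ be its number of clients and $D_S$ its diameter. For a vector $\ell$ on facilities, $\ell(S)$ is its sum over the facilities in $S$. Put
\[
\theta=1/\lceil100/\epsilon\rceil,\qquad \eta=\theta^2/4,\qquad \delta=\eta/100 .
\]
The notation $O(\cdot)$ hides only absolute constants. Algorithm~\ref{alg} lists the steps. It uses a guess $Z>0$, specified after Lemma~\ref{lem:plan}.

\begin{algorithm}[H]
\DontPrintSemicolon
Build the tree of islands (Section~\ref{sec:islands}).\;
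Compute a stable draft with open facilities $A$, where $|A|\le k$ (Sections~\ref{sec:draft} and~\ref{sec:stable}).\;
Compute a repair of weight at most $k-|A|$ (Sections~\ref{sec:repair} and~\ref{sec:find}).\;
Apply the repair and assign the clients by a minimum cost flow (Section~\ref{sec:apply}).\;
\caption{LUkFL with arbitrary bounds}\label{alg}
\end{algorithm}

Until the last step we treat clients as divisible mass. By the triangle inequality, a sequence of movements can be replaced by direct shipments of no greater cost. Small amounts of mass may be left at clients, because of the following lemma.

\begin{lemma}\label{lem:forward}
Suppose every client ships $\kappa\ge1$ units at total cost $\Gamma$, each facility $i$ receives $\lambda_i$, and each client receives at most $\sigma\le1/2$. Then there is a fractional assignment of cost at most $2\Gamma$ that gives each facility $i$ a load in $[\lambda_i/\kappa,\ \lambda_i/(1-\sigma)]$.
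\end{lemma}
\begin{proof}
Place one unit at each client. In each round, every client forwards all that it holds in the proportions of its own shipment. After $h$ rounds a client holds at most $\sigma^h$. So each client forwards between $1$ and $1/(1-\sigma)$ units in total, and in the limit all mass reaches facilities. Both claims follow.
\end{proof}

\subsection{Islands and plans}\label{sec:islands}

For an integer $J\ge1$, let $r_t=(16J)^tr_0$, where $r_0>0$ is so small that $3r_1$ is below every positive distance. Let $T\ge0$ be least with $r_T\ge D_X$. We build \emph{regions} of levels $0,\dots,T$. A client $j$ is a \emph{boundary client} of a level-$t$ region $S$ if there is a point $u$ with $d(j,u)\le r_t$ such that exactly one of $j,u$ is in $S$. The region is an \emph{island} if $n(S)\ge1$ and it has at most $\delta n(S)$ boundary clients.

\begin{lemma}\label{lem:hier}
We can build regions in polynomial time with the following properties. Regions of level $t$ are disjoint and have diameter at most $r_{t+1}$. Each region is contained in or disjoint from each region of higher level. The only region of level $T$ is $X$. For every $v\in X$ and $t\le T$ with $M=n(B(v,r_t))\ge1$:
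\begin{enumerate}
\item[(a)] $B(v,2r_{t+1})$ contains a level-$t$ region with at least $M$ clients;
\item[(b)] if $J\ge\delta^{-3}$ and $n(B(v,3r_{t+1}))<M/\delta$, then $B(v,r_t)$ is contained in a level-$t$ island.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the levels upwards. Write $r=r_t$. The \emph{atoms} are the maximal regions of lower levels and the single points outside them. They have diameter at most $r$. A point $c$ is \emph{available} if $B(c,r)$ meets no level-$t$ region built so far.

While there is an available point, take one, $c$, that maximises $n(B(c,r))$. The $J$ \emph{shells} $\{u:|d(u,c)-\rho|\le3r\}$, for $\rho=7r,14r,\dots,7Jr$, are disjoint. Choose the $\rho$ whose shell has the fewest clients. The new region is the union of the unused atoms that meet $B(c,\rho)$. It contains $B(c,r)$ and lies in $B(c,\rho+r)$. This gives all the properties before (a).

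Let $S$ be the first level-$t$ region that meets $B(v,r)$, with center $c$ and radius $\rho$. The point $v$ was available until $S$ was built. So every center $c'$ up to and including $c$ has $n(B(c',r))\ge M$. This proves (a).

For (b), consider those centers $c'$ up to and including $c$ that are within $25Jr$ of $v$. Their balls $B(c',r)$ are disjoint. These balls and all their shells lie in $B(v,3r_{t+1})$. So there are fewer than $1/\delta$ such centers, and each chosen shell has fewer than $M/(\delta J)$ clients. The union $\Sigma$ of their chosen shells therefore has fewer than $\delta M$ clients.

We have $d(v,c)\le\rho+2r$. If also $d(v,c)\ge\rho-2r$, then $B(v,r)\subseteq\Sigma$, which is impossible. So $B(v,r)\subseteq B(c,\rho)$. As $v$ was available, $B(v,r)\subseteq S$.

Now let $u\in S$ and $u'\notin S$ with $d(u,u')\le r$. Suppose $u'$ is in an earlier level-$t$ region, with center $c'$ and radius $\rho'$. Then $d(u',c')\le\rho'+r$ and $d(u,c')>\rho'$. So both points are in the chosen shell of $c'$, and $d(v,c')\le16Jr+9Jr$. Otherwise $d(u',c)>\rho$ and $d(u,c)\le\rho+r$, so both are in the chosen shell of $c$. Thus all boundary clients are in $\Sigma$. Since $M\le n(S)$, the region $S$ is an island.
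\end{proof}

From now on $J=\delta^{-3}$ unless stated otherwise. We form a tree whose nodes are the islands that contain a facility, together with a leaf $\{i\}$ for each facility $i$. The parent of a node is the lowest island of higher level that contains it; leaves are below level $0$. Equal sets of different levels are different nodes. The root is $X$. Define
\[
R(v,a)=\min\{r\ge0: n(B(v,r))\ge a/(2\delta)\},\qquad
R_S=\max\Big\{D_S,\ \max_{v\in S}R(v,2n(S))\Big\},
\]
where $\min\emptyset=\infty$. Lemma~\ref{lem:hier}(b) gives the following.
\begin{quote}
$(\star)$ If $n(B(v,r_t))\ge a/2>0$ and $R(v,a)>3r_{t+1}$, then $B(v,r_t)$ lies in a level-$t$ island with fewer than $a/(2\delta)$ clients.
\end{quote}

Let $\ell$ be a vector of non-negative integer loads with $\ell(X)=n$. Facility $i$ is \emph{open} if $\ell_i>0$. A node $S$ is \emph{balanced} if $|\ell(S)-n(S)|\le2\delta n(S)$. A \emph{cut} is a set of nodes that meets every root-to-leaf path exactly once. A \emph{plan} consists of such a vector $\ell$ and a cut, subject to two conditions.
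\begin{itemize}
\item Every node strictly above the cut is balanced.
\item Every open facility has $L_i\le\ell_i\le U_i$, with one exception. If $i$ lies in a balanced cut node $S$ and $L_i\le(1+2\delta)n(S)$, then $(1-4\delta)L_i\le\ell_i<L_i$ is also allowed.
\end{itemize}
The exception is used in Section~\ref{sec:stable}. With $S$ ranging over the cut, the \emph{price} of the plan is
\[
\sum_{i\text{ open}}f_i+\sum_{S\text{ balanced}}n(S)D_S+\sum_{S\text{ unbalanced}}\Big(\frac{(n(S)+\ell(S))R_S}{\delta}+\sum_{i\in S}\ell_iR(i,\ell_i)\Big).
\]

\begin{lemma}\label{lem:plan}
The loads $\ell^*$ of an optimal solution form a plan of price $O(\delta^{-8})\OPT$ with some cut $\K^*$.
\end{lemma}
\begin{proof}
For an unbalanced island $S$ of level $t$, let $e(S)$ be the number of optimal assignment edges that are longer than $r_t$ and have exactly one end in $S$. At most $\delta n(S)$ other edges have exactly one end in $S$. So $e(S)\ge|\ell^*(S)-n(S)|/2\ge\delta n(S)$, and $n(S)+\ell^*(S)\le3e(S)/\delta$. An edge is counted by at most two islands per level, and the $r_t$ grow geometrically. Hence
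\begin{equation}\label{eq:e}
\sum_S e(S)\,r_{\mathrm{level}(S)}\le4\,\OPT.
\end{equation}
Mark every leaf, and apply two further rules.
\begin{enumerate}
\item Let $S$ be an unbalanced island in the tree, of level $t$; then $t<T$. If $R_S\le3r_{t+2}$, mark $S$. Otherwise, $(\star)$ with $a=2n(S)$ gives a level-$(t+1)$ island $S'\supseteq S$ with $n(S')<n(S)/\delta$. Mark $S'$ if it is balanced.
\item Let $i$ be open, and let $t_i$ be least such that at least half of its clients are within $r_{t_i}$ of it. If $R(i,\ell^*_i)>3r_{t_i+1}$, then $(\star)$ gives a level-$t_i$ island $S_i\ni i$ with $\ell^*_i/2\le n(S_i)<\ell^*_i/(2\delta)$. Mark $S_i$ if it is balanced.
\end{enumerate}
Let $\K^*$ consist of the topmost marked nodes. Applying the first rule repeatedly shows that every unbalanced island lies on or below $\K^*$. So we have a plan, and every $S_i$ lies on or below $\K^*$.

Leave aside the terms $\ell^*_iR(i,\ell^*_i)$ for a moment. A node marked by the first rule contributes $O(e(S)r_{t+2}/\delta^2)$. By~\eqref{eq:e}, these contributions sum to $O(J^2/\delta^2)\OPT$. If $t_i\ge1$, then $\ell^*_ir_{t_i-1}$ is at most twice the service cost of $i$. If $t_i=0$, every distance up to $3r_{t_i+1}$ is zero. So the nodes marked by the second rule contribute $O(J^2/\delta)\OPT$.

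For the same reason, the terms $\ell^*_iR(i,\ell^*_i)$ with $R(i,\ell^*_i)\le3r_{t_i+1}$ sum to $O(J^2)\OPT$. For any other open $i$ in an unbalanced cut node $S$, we have $S\supseteq S_i$. So $\ell^*_i\le2n(S)$ and $R(i,\ell^*_i)\le R_S$. These terms add at most $\ell^*(S)R_S$, which has already been bounded.
\end{proof}

In the rest of the analysis we assume that $Z$ is at least $\OPT$ and at least the price of this plan.

\subsection{Computing a draft}\label{sec:draft}

A \emph{draft} consists of a set $A$ of facilities with nominal loads $\lambda_v$, a fractional assignment of all clients to $A$ with loads $m_v$, and a family of disjoint \emph{frozen} islands. A facility of $A$ is \emph{frozen} if it lies in a frozen island, and \emph{loose} otherwise. We require:
\begin{enumerate}
\item[(D1)] $(1-4\delta)L_v\le\lambda_v\le U_v$, $\ |m_v-\lambda_v|\le60\delta\lambda_v$, and $m_v$ is a multiple of $\delta$.
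\item[(D2)] For a frozen island $S$, both $\lambda(A\cap S)$ and every $L_v$ with $v\in A\cap S$ are at most $(1+2\delta)n(S)$.
\item[(D3)] $\sum_{v\text{ loose}}\lambda_vR(v,\lambda_v/2)\le200Z$.
\end{enumerate}

We will compute drafts repeatedly, reusing parts of earlier ones. An \emph{item} is a facility $i$, with value $\val(i)=f_i$, or an island $S$ of the tree, with value $\val(S)=n(S)D_S$. The items of a draft are its facilities and its frozen islands. Let $P$ be a set of \emph{paid} items. A \emph{$P$-plan} is a plan with no island of $P$ strictly above its cut. Its \emph{$P$-price} is its price without the terms $f_i$ and $n(S)D_S$ of paid items.

\begin{lemma}\label{lem:draft}
Given $P$ and an integer $k'$, a polynomial time procedure either fails or returns a draft with $|A|\le k'$. The draft has service cost $O(Z+\val(P))$, and its items outside $P$ have total value at most $200Z$.

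The procedure does not fail if some $P$-plan has at most $k'$ open facilities, has $P$-price at most $Z$, and has an assignment of the clients to its loads with service cost at most $3000Z$.
\end{lemma}
\begin{proof}
In this proof, set $f_i=0$ for $i\in P$.

\medskip\noindent{\bf The linear program.}
A price has at most $N=2|\mathcal F|+(\text{number of nodes})$ terms. Call a $P$-plan \emph{admissible} if its $P$-price is at most $Z$ after each term is rounded down to a multiple of $Z/N$. Every $P$-plan of $P$-price at most $Z$ is admissible. Every admissible plan has $P$-price at most $2Z$.

We seek a distribution $\mu$ on admissible plans and $x\ge0$ such that
\[
\sum_ix_{ij}=1\ \ \forall j,\qquad\sum_jx_{ij}=\mathbb E_\mu[\ell_i]\ \ \forall i,
\]
\[
\mathbb E_\mu[\text{number of open facilities}]\le k',\qquad\sum_{i,j}d(i,j)x_{ij}\le3000Z.
\]
Dual separation asks us to minimise a function $\sum_ig_i(\ell_i)$ over admissible plans. Dynamic programming on the tree does this, with the total load and the rounded price as the state. For a cut node we add its facilities one at a time, keeping one table for the balanced case and one for the unbalanced case. For a node above the cut we add its children one at a time. So the ellipsoid method finds a solution of polynomial support if one exists. Otherwise we fail.

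\medskip\noindent{\bf A random process.}
Let $\mu_S$ be $\mu$ conditioned on $S$ being on or above the cut. Let $\mathcal B$ be the event that $S$ is balanced. For an island put
\[
\omega_S=\mathbb E_{\mu_S}\big[(n(S)+\ell(S))\mathbf 1_{\neg\mathcal B}\big],\qquad a_S=\min\{1,\ \omega_S/(\delta n(S))\}.
\]
For a leaf put $a_S=1$. Since $\mu_S(\neg\mathcal B)\le a_S$, there is a distribution $\nu_S$ with
\[
\mu_S=a_S\nu_S+(1-a_S)\mu_S(\cdot\mid\mathcal B).
\]
The process starts at the root. At node $S$, with probability $a_S$ it \emph{releases} $S$: it stops, and leaves the loads in $S$ distributed as in $\nu_S$. Otherwise it draws a plan from $\mu_S(\cdot\mid\mathcal B)$. If $S$ is in the cut of that plan, it \emph{freezes} $S$ with the drawn loads and stops. If not, it discards the plan and \emph{passes} to all children of $S$.

Conditioned on passing, the drawn plan has distribution $\mu_{S'}$ for each child $S'$. So the process preserves the distribution of each load $\ell_i$. Let $\pi_S$ be the probability of passing at $S$, and let $p_S$ be the product of $\pi$ over the strict ancestors of $S$. As $1-a_S\le\mu_S(\mathcal B)$, the number $p_S$ is at most the $\mu$-probability that $S$ is on or above the cut.

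Call $S$ \emph{inner} if $p_S\pi_S\ge1/2$. The \emph{frontier} consists of the topmost nodes that are not inner. Leaves and paid islands are never inner. We modify the process so that at a frontier node it freezes the drawn loads instead of passing. This still preserves the distribution of each load.

Suppose $a_S<1$. Then every outcome at $S$ has expected total load within $4\delta n(S)$ of $n(S)$. This is clear for freezing and passing. For releasing, let $\bar\ell=\mathbb E_{\mu_S}[\ell(S)\mid\mathcal B]\le2n(S)$. Then
\begin{equation}\label{eq:near}
\big|\mathbb E_{\nu_S}[\ell(S)]-\bar\ell\big|=\frac{\big|\mathbb E_{\mu_S}[(\ell(S)-\bar\ell)\mathbf 1_{\neg\mathcal B}]\big|}{a_S}\le\frac{2\omega_S}{a_S}=2\delta n(S).
\end{equation}

\medskip\noindent{\bf Charges.}
A \emph{stop} is a freeze or a release that has positive probability. Its \emph{size} is its expected number of open facilities. The \emph{charge} of a freeze at $S$ is its opening cost, plus $n(S)D_S$ if $S\notin P$. The charge of a release is
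\[
n(S)D_S+\mathbb E_{\nu_S}\sum_{i\in S\text{ open}}\big(f_i+\ell_iR(i,\ell_i)\big).
\]

Let $h_S$ be the expectation under $\mu_S$ of the term that $S$ adds to the $P$-price as a cut node, not counting opening costs. Then $\sum_Sp_Sh_S\le2Z$. We have $a_Sn(S)\le\omega_S/\delta$ for every island. So every unpaid island satisfies $(1-\pi_S)n(S)D_S\le h_S$.

For a frontier node $S$, the sum of $p_{S'}(1-\pi_{S'})$ over $S$ and its ancestors equals $1-p_S\pi_S>1/2$. Frontier nodes are disjoint, and inner nodes have $p_S\ge1/2$. Therefore
\begin{equation}\label{eq:front}
\sum_{S\text{ frontier},\,S\notin P}n(S)D_S\le4Z,\qquad\sum_{S\text{ inner}}(1-\pi_S)n(S)D_S\le4Z.
\end{equation}

On $\mathcal B$ we have $\sum_{i\in S}\ell_iR(i,\ell_i)\le2n(S)R_S$. Outside $\mathcal B$, the measures $a_S\nu_S$ and $\mu_S$ agree. So, apart from opening costs, $a_S$ times the charge of a release is at most $3h_S$. The expected total charge is thus at most $14Z$: $2Z$ for opening costs, $6Z$ for releases, $2Z$ for inner freezes and $4Z$ for frontier freezes. The expected total size is at most $k'$.

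Each single stop has charge at most $8Z$. For a freeze, this follows from admissibility and~\eqref{eq:front}. For the release of a leaf it follows from admissibility. If an island $S$ can be released, it is an unbalanced cut node of some admissible plan. So $n(S)R_S\le2Z$, and the bound follows again.

\medskip\noindent{\bf Choosing the stops.}
Let $\tau_S$ be the probability that the process stops at $S$. We first choose one stop at each node with $\tau_S>0$, so that
\[
\sum_S\tau_S\,\mathrm{size}(S)\le k',\qquad\sum_S\tau_S\,\mathrm{charge}(S)\le22Z.
\]
To do so, minimise the second sum over fractional choices, subject to the first inequality. The optimum is at most $14Z$. A basic solution mixes two stops at no more than one node. There we take the stop of smaller size, which adds at most $8Z$.

For $u\in[0,1)$, let $\K_u$ consist of the inner nodes with $p_S\pi_S\le u<p_S$ and the frontier nodes with $u<p_S$. This is a cut. For uniform $u$ it contains $S$ with probability $\tau_S$. For all $u<1/2$ it is the frontier $\K_0$, so $\mathrm{charge}(\K_0)\le44Z$.

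If $\mathrm{size}(\K_0)\le k'$, we take $\K_0$. Otherwise let $\xi=\mathrm{size}(\K_0)-k'$. The difference $\mathrm{size}(\K_0)-\mathrm{size}(\K_u)$ has mean at least $\xi$ and vanishes for $u<1/2$. So for some $u\ge1/2$ it is at least $\xi\,(1+\mathrm{charge}(\K_u)/(40Z))$.

Define the \emph{gain} of an inner node of this $\K_u$ as the size of the frontier below it minus its own size. Sort the nodes of positive gain by decreasing ratio of gain to charge. Take the shortest prefix with total gain at least $\xi$. Its charge is at most $(44+8)Z$, because the nodes before the last have total gain below $\xi$ and ratio at least $\xi/(44Z)$.\footnote{The averaging argument gives the displayed inequality with $44Z$ in place of $40Z$, since the mean of $\mathrm{charge}(\K_u)$ is at most $22Z$. Only this weaker form is claimed and used.} Put these nodes in place of the frontier nodes below them. In both cases we now have stops that form a cut, with total size at most $k'$ and total charge at most $96Z$.

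\medskip\noindent{\bf Moving the mass.}
Ship the clients according to $x$, and place an extra \emph{reserve} of $30\delta$ at each client. Walk down from the root to the chosen cut. At each node $S$, replace the loads $\mathbb E_{\mu_S}[\ell]$ in $S$ by the expected loads of the chosen outcome. Settle the difference in total load evenly with the reserves in $S$.

Nothing changes if $a_S=1$. Otherwise, by~\eqref{eq:near}, a stop changes each reserve by at most $8\delta$ and costs $O(n(S)D_S)$. For a pass, both bounds are multiplied by $1-\pi_S$. Along a path of inner nodes, $\sum(1-\pi_S)\le\ln2$. So each reserve changes by at most $16\delta$. By~\eqref{eq:front} and the bound on the total charge, the cost is $O(Z+\val(P))$.

\medskip\noindent{\bf Rounding the released facilities.}
Consider a facility $i$ in a released node that is open with probability $y_i>0$. Let $\lambda_i$ be its expected load when open, and let $R_i=R(i,\lambda_i/2)$. Loads of at least $\lambda_i/2$ make up at least half of $\mathbb E[\ell_i]$. So $y_i\lambda_iR_i\le2\,\mathbb E[\ell_iR(i,\ell_i)]$.

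Apply Lemma~\ref{lem:hier} a second time, with $J=1$. Lay out the clients as unit segments of a line so that each region of this second family is consecutive. By part (a), facility $i$ has a half-open interval $I_i$ of length $\lambda_i/(4\delta)$ whose clients are all within $512R_i$ of it.

Consider the prefixes of the facilities sorted by left endpoint, and those sorted by right endpoint. These form two chains, so their incidence matrix is totally unimodular. We can therefore find a $0/1$ vector $z$ that rounds the $y$-sum of every such prefix up or down, with
\[
\sum_iz_i(f_i+\lambda_iR_i)\le\sum_iy_i(f_i+\lambda_iR_i).
\]
At every point of the line, the sum of $z_i-y_i$ over the intervals containing it has absolute value below $2$.

Let each $i$ settle the amount $(z_i-y_i)\lambda_i$ evenly with the reserves along $I_i$. This changes each reserve by at most $8\delta$ and costs $O(Z)$. Let $A$ consist of the facilities with $z_i=1$ and the open facilities of the frozen islands. For the latter, $\lambda_v$ is the frozen load. Since $\sum z_i\le\lceil\sum y_i\rceil$, we have $|A|\le k'$.

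The final reserves lie in $[0,54\delta]$. Apply Lemma~\ref{lem:forward} with $\kappa=1+30\delta$ and $\sigma=54\delta$. Then use integrality of flows to round the loads to adjacent multiples of $\delta$ at no extra cost. Since $\lambda_v\ge1$, this gives (D1). A frozen island is balanced and lies on or above the cut of the plan drawn for it, which gives (D2). Property (D3) and the bound on the unpaid items hold because twice the total charge is at most $192Z$.
\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor:two}:} So far we have used only that $1/\delta$ is an integer and at least $1000$. Take $\delta=1/\lceil1000/\epsilon\rceil$, $P=\emptyset$ and $k'=k$, and guess $Z$ as in the proof of Theorem~\ref{thm:main} below. Lemmas~\ref{lem:plan} and~\ref{lem:draft} give a draft of cost $O(\epsilon^{-8})\OPT$. Integrality of flows turns it into the required assignment. \qed

\subsection{Making the draft stable}\label{sec:stable}

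A \emph{ledger} for a draft is a list of six disjoint sets $P_1,\dots,P_6$ of items, each of value at most $200Z$, that together contain all items of the draft. Start with the draft for $P=\emptyset$ and $k'=k$, and put its items in $P_1$.

Given a draft and its ledger, run Lemma~\ref{lem:draft} for $h=1,\dots,6$ with $P=\bigcup_{g\ne h}P_g$ and $k'=|A|-1$. If a run succeeds, adopt the new draft, replace $P_h$ by its items outside $P$, and repeat. After at most $k$ rounds all six runs fail. We then call the draft \emph{stable}. It has a ledger, so its opening and service costs are $O(Z)$, however many rounds were needed.

Fix the stable draft and put $s=k-|A|$. We call the facilities of $A$ \emph{sites}, and order them by non-decreasing $m_v$.

For the analysis, let $\J$ be the cut formed by the topmost nodes among $\K^*$ and the frozen islands. Balance now refers to $\ell^*$. A node of $\J\setminus\K^*$ lies above $\K^*$, so it is balanced. Each frozen island is contained in a node of $\J$.

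If a balanced $S\in\J$ contains frozen sites, the last of them is its \emph{leader} $v_S$. We call $S$ \emph{critical} if $L_{v_S}>\ell^*(S)$. Let $k^*(S)$ be the number of facilities that the optimum opens in $S$, and let
\[
W=\sum_{S\text{ critical}}(k^*(S)-1).
\]

\begin{lemma}\label{lem:stable}
$W\le3s/2$.
\end{lemma}
\begin{proof}
Say that a critical $S$ \emph{needs} the item $v_S$, and also the item $S$ if $S\notin\K^*$. These items lie in at most two sets of the ledger. So for some $h$, the critical nodes that need an item of $P_h$ contribute at most $W/3$ to $W$. Let $P=\bigcup_{g\ne h}P_g$.

In every other critical node $S$, move the whole load $\ell^*(S)$ to $v_S$. At most $k-2W/3$ facilities are now open. By (D2), $L_{v_S}\le(1+2\delta)n(S)$, and so
\[
(1-4\delta)L_{v_S}\le(1-2\delta)n(S)\le\ell^*(S)<L_{v_S}.
\]

Take as the cut the topmost nodes among $\K^*$ and the islands of $P$. Every modified node lies within a balanced node of this cut. The total loads of the nodes on or above the cut have not changed. So this is a $P$-plan, in which the modified leaders use the exception in the definition.

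All newly opened facilities and all new cut nodes are paid, and the loads in unbalanced cut nodes are unchanged. So the $P$-price is at most $Z$. Redirecting the optimal assignment to the leaders gives service cost at most $\OPT+2(Z+\val(P))\le3000Z$. The run for $h$ failed, so this plan opens at least $|A|$ facilities. Hence $|A|\le k-2W/3$.
\end{proof}

\subsection{The repair problem}\label{sec:repair}

Put $b_v=(1+\eta)m_v$. By (D1), $L_v\le b_v$ and $m_v\le(1+\eta)U_v$.

We set aside room for the mass of closed sites. Every client has a \emph{store} of capacity $\theta$. Every site $v$ has a store of capacity $\theta m_v$, and a separate \emph{bag} of capacity $b_v$. Let $\rho_v$ be the least radius $r$ such that $B(v,r)$ contains a later site, or contains stores of total capacity at least $b_v$. If there is no such radius, $\rho_v=\infty$.

Each site $v$ has three kinds of \emph{options}. The last two replace $v$ by a set $G\subseteq\mathcal F$, which must satisfy $U(G)\ge(\frac12-2\theta)m_v$.
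\begin{center}
\begin{tabular}{|l|l|l|c|c|}
\hline
Option & Condition & Cost & Supply & Weight\\ \hline
close & $\rho_v<\infty$ & $m_v\rho_v$ & $b_v$ & $0$\\ \hline
single & $G=\{i\}$, $L_i\le b_v$ & $f_i+m_vd(v,i)$ & $b_v-L_i$ & $0$\\ \hline
split & $|G|\ge2$, $L(G)\le(1-\theta)m_v$ & $f(G)+m_v\max_{i\in G}d(v,i)$ & $b_v$ & $|G|-1$\\ \hline
\end{tabular}
\end{center}
The single option $G=\{v\}$ is always allowed.

A \emph{repair} chooses an option for each site and a flow between sites, with loops allowed. Each site $v$ must receive exactly $\eta m_v$. It sends an amount $q_v$ that is at most its supply. The cost of the repair is the cost of its options plus the cost of its flow. Its weight is the total weight of its options.

The sites at distance less than $\rho_v$ from $v$ have total load below $b_v/\theta$. So they receive at most $\eta b_v/\theta\le\theta m_v/2$ in total. This gives:
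\begin{equation}\label{eq:far}
\text{if }q_v>\theta m_v,\text{ then }\rho_v<\infty\text{ and the flow out of }v\text{ costs at least }q_v\rho_v/2.
\end{equation}

\begin{lemma}\label{lem:witness}
There is a repair of cost $O(Z)$ and weight at most $W/2\le3s/4$.
\end{lemma}
\begin{proof}
By (D1) and (D2), the frozen sites in a node $S\in\J$ have total load at most $2n(S)$. The sum of $n(S)D_S$ over the balanced nodes of $\J$ is $O(Z)$. So is the sum of $n(S)R_S$ over the unbalanced ones.

Close every site that is not a leader.
\begin{itemize}
\item A loose site has $\lambda_v/(4\delta)$ clients within $R(v,\lambda_v/2)$. Their stores suffice, so $\rho_v\le R(v,\lambda_v/2)$.
\item A frozen site in an unbalanced $S\in\J$ has $n(S)/\delta$ clients within $R_S$, so $\rho_v\le R_S$.
\item A frozen non-leader in a balanced $S\in\J$ precedes $v_S$, so $\rho_v\le D_S$.
\end{itemize}
With (D3), these options cost $O(Z)$.

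Now let $v=v_S$ be a leader. If $S$ is not critical, take $G=\{v\}$. If $S$ is critical, (D1) and (D2) give $(1-\eta)m_v\le\ell^*(S)<L_v\le b_v$. Sort the optimal facilities in $S$ by decreasing load. Let $G$ be the shortest prefix with $\ell^*(G)\ge(\frac12-\theta)\ell^*(S)$. Then $U(G)\ge(\frac12-2\theta)m_v$. Also $|G|\le\lceil k^*(S)/2\rceil$, so $|G|-1\le(k^*(S)-1)/2$.

If $|G|=1$, then $G$ is a single option. Otherwise the last facility of $G$, and the rest of $G$ together, each have load below $(\frac12-\theta)\ell^*(S)$. So $L(G)\le(1-2\theta)b_v\le(1-\theta)m_v$, and $G$ is a split. The leaders' options cost $O(Z)$ and have weight at most $W/2$.

It remains to find the flow. Let $Q_v$ be $b_v$ minus the supply of $v$. Then $Q_v=0$ for non-leaders, and $Q_{v_S}\le\ell^*(S)$. For each leader $v_S$, take $Q_{v_S}$ of the clients that the optimum assigns into $S$, and ship their mass from its sites to $v_S$. This costs $O(Z)$. Each site $v$ sends at most $m_v$ and receives $Q_v$.

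Shortcut this flow so that no site both sends and receives. Then delete flow until each $v$ receives exactly $\max\{0,Q_v-m_v\}$, which is at most $\eta m_v$. Now $v$ sends at most $\max\{0,m_v-Q_v\}$. Add a loop at $v$ to bring the amount it receives to $\eta m_v$. Whether or not $Q_v>m_v$, we get $q_v\le b_v-Q_v$.
\end{proof}

\subsection{Finding a repair of small weight}\label{sec:find}

In \emph{universal facility location}, each facility has a non-decreasing cost function of its load. The aim is to serve given splittable demands in a metric at the least facility plus service cost. Mahdian and P\'al~\cite{MP} give a polynomial time algorithm with ratio below $8$. Used alone, it would lose too much in the weight. We follow it with greedy moves. Their analysis uses the exchange flow of P\'al et al.~\cite{PTW}. As in Arya et al.~\cite{Arya}, we avoid paying twice for a facility by rerouting to one that stays open.

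\begin{lemma}\label{lem:find}
Given $Z_1>0$ such that some repair has cost at most $Z_1$ and weight at most $3s/4$, we can find in polynomial time a repair of cost $O(Z_1)$ and weight at most $s$.
\end{lemma}
\begin{proof}
All supplies and demands are multiples of $\delta^2$, so we may take all flows to be such multiples. For each site and weight, only the cheapest split matters. We find it by guessing its radius and running a knapsack dynamic program on $|G|$, $L(G)$ and $U(G)$.

Let the facility cost of $v$ at load $q$ be the least value of $\text{cost}+(Z_1/s)\cdot\text{weight}$ over its options of supply at least $q$. If there is no such option, the cost is prohibitive. If $s=0$, forbid splits and use the cost alone. The algorithm of~\cite{MP} gives a repair of cost at most $14Z_1$ and weight at most $14s$.

A \emph{move} picks a site $t$, changes its option, and hands part of its outflow over to other sites. These may change their options too, and all supplies must be respected. The \emph{estimate} of the move is the cost of the newly chosen options, plus $d(t,v)$ for each unit handed to a site $v$. The cost of the repair rises by at most the estimate. For each $t$ and each net change in weight, dynamic programming over the sites finds the move of least estimate. Its state is the amount handed over and the change in weight.

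Let the current repair have cost $\Phi$ and weight $w>s$. We exhibit one move for each split site. Together they lower the weight by at least $w-3s/4\ge w/4$, and their estimates sum to at most $7(\Phi+Z_1)$.

Call the repair in the hypothesis the \emph{target}, and let $q^*$ be its outflows. Both repairs serve the same demands. So there is a flow $h$ that carries the surplus $q_t-q^*_t$ of the sites with $q_t>q^*_t$ exactly onto the shortfall $q^*_o-q_o$ of the sites with $q_o<q^*_o$. Its cost is at most the sum of the two flow costs. Classify the split sites $t$ as follows.
\begin{enumerate}
\item If the target option of $t$ has supply at least $q_t$, the move switches $t$ to that option.
\item Otherwise, if $q_t>b_t/2$, the move closes $t$. By~\eqref{eq:far}, this costs at most four times the flow cost of $t$.
\item Otherwise $t$ is a \emph{source}, and $q^*_t<q_t\le b_t/2$. The move switches $t$ to its target option and hands over each amount $h(t,o)$ as described next.
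\end{enumerate}

Fix $o$. List the sources with $h(t,o)>0$ as $t_1,t_2,\dots$, by increasing distance from $o$. Write $h_j=h(t_j,o)$. If the list is non-empty, let $a$ be the last index with $h_a>\sum_{j<a}h_j$.
\begin{itemize}
\item The source $t_a$ hands $h_a$ to $o$. Unless $o$ is currently split, it switches to its target option.
\item For $j<a$, the source $t_j$ hands $h_j$ to $t_a$.
\item For $j>a$, the source $t_j$ divides $h_j$ among $t_1,\dots,t_{j-1}$, giving at most $h_{j'}$ to $t_{j'}$. This is possible by the choice of $a$.
\end{itemize}

Each move is applied to the current repair on its own, and each is feasible. The outflow of $o$ rises to at most $q^*_o$. Another source $t'$ takes on at most $\sum_oh(t',o)\le q_{t'}\le b_{t'}/2$, which fits in its supply $b_{t'}$.

The handovers for $o$ cost at most $3\sum_jh_jd(t_j,o)$ in total. Each target option is chosen in at most one move. For a split site this is its own move, and for any other site $o$ it is the move of $t_a$. Each current split is removed by its own move. This proves both claims about the moves.

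So some move lowers the weight by an integer $\Delta>0$ and has estimate at most $28(\Phi+Z_1)\Delta/w$. We apply such moves until $w\le s$. Each multiplies $\Phi+Z_1$ by at most $e^{28\Delta/s}$. The values $\Delta$ sum to at most $14s$, so the total growth is an absolute constant.
\end{proof}

\subsection{Applying the repair}\label{sec:apply}

The use of bags below adapts the bag procedure of Gupta et al.~\cite{GGD}. Processing the sites in order of load takes the place of their uniformity assumption.

\begin{lemma}\label{lem:apply}
A repair of cost $\Phi$ and weight $w$ yields a solution of cost $O(Z+\Phi/\theta)$ with at most $|A|+w$ open facilities. Each open facility $i$ serves between $L_i$ and $\lceil(2+\epsilon)U_i\rceil$ clients.
\end{lemma}
\begin{proof}
First close every split site with $q_v>\theta m_v$. By~\eqref{eq:far}, this adds at most $2\Phi/\theta$ to the cost. Also close every site whose set $G$ contains a later site. This does not raise the cost. Closing gives the largest supply, so the flow stays feasible.

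Move the clients to their sites and apply the flow. Site $v$ now holds $b_v-q_v\in[0,b_v]$. If it is not closed, it holds at least $L(G)$.

Put $\gamma=2+10\theta$. We process the sites in order, starting with no open facility. We keep the load of every open facility $i$ in $[L_i,\gamma U_i]$, and every bag and store within its capacity. At its turn, $v$ first empties its own bag. It then holds an amount $m\le2b_v\le\gamma U_v$. Facility $v$ is not yet open, because it is in no earlier site's set $G$.

\emph{Case 1: $v$ is closed.} Within distance $\rho_v$ there is a bag of a later site, or a set of stores, with capacity at least $b_v\ge L_v$. If $m$ plus its contents is at least $L_v$, withdraw $\max\{0,L_v-m\}$ and open $v$ with load $\max\{m,L_v\}$. Otherwise deposit $m$ there. It fits, since the new contents are below $L_v$. The movement costs at most $b_v\rho_v$.

In the other two cases, $v$ has a set $G$. Let $M$ be the current total load on $G$, which earlier sites may have used.

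\emph{Case 2: $m+M\le\gamma U(G)$.} Open the facilities of $G$ that are not open, giving each its lower bound. This is possible since $m\ge L(G)$. Place the rest of $m$ in $G$ within the limits $\gamma U_i$.

\emph{Case 3: $m+M>\gamma U(G)$.} Then $m+M>\gamma(\frac12-2\theta)m_v\ge b_v\ge L_v$. Open $v$ itself, with load $m$. While its load is below $L_v$, move to it load that open facilities of $G$ hold in excess of their lower bounds. If that runs out, close the open facilities of $G$ one at a time, moving their loads to $v$, until it reaches $L_v$. Each closing brings $L_i\le b_v$. So $v$ ends with load in $[L_v,2b_v]$.

In Cases 2 and 3, at most $2b_v$ units move, each over a distance of at most $\max_{i\in G}d(v,i)$. So in all cases the cost is at most $f_v$ plus four times the cost of the option. A site opens at most one facility more than its weight.

At the end all bags are empty. Return the contents of each site's store to its clients, in the proportions of the draft. This costs $O(Z)$ and leaves at most $2\theta$ at each client. Apply Lemma~\ref{lem:forward} with $\kappa=1$ and $\sigma=2\theta$. No load decreases, and each ends at most $\gamma U_i/(1-2\theta)\le(2+\epsilon)U_i$. A minimum cost flow with the integer bounds $L_i$ and $\lceil(2+\epsilon)U_i\rceil$ gives an integral assignment of no greater cost.
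\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:} Suppose $Z$ satisfies the assumption made after Lemma~\ref{lem:plan}. Lemmas~\ref{lem:stable}, \ref{lem:witness} and~\ref{lem:find} give a repair of cost $O(Z)$ and weight at most $k-|A|$. Lemma~\ref{lem:apply} turns it into a solution with at most $k$ facilities and cost $O(Z/\theta)$.

We try all powers of two in a range of polynomial length as $Z$, and keep the cheapest valid output. If $\OPT>0$, some suitable $Z$ is $O(\delta^{-8})\OPT$, and the cost is $O(\delta^{-8}/\theta)\OPT=O(\epsilon^{-17})\OPT$. To cover $\OPT=0$, we start the range so low that the bound $O(Z/\theta)$ is below every positive distance and opening cost. \qed

\section{$k$-Supplier and $k$-Center}\label{sec:center}

\noindent{\bf Proof of Theorem~\ref{thm:center}:} LUkC is a special case of LUkS. Guess the optimal radius $r$, and let $N(i)$ be the set of clients within $r$ of $i$. Discard the facilities with $|N(i)|<L_i$, which the optimum cannot open.

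An et al.~\cite{An} give an $11$-approximation, with no violation, for $k$-supplier with non-uniform hard capacities. Run it on the remaining facilities, ignoring the lower bounds. It opens a set $O$ of at most $k$ facilities and assigns each client within $11r$.

Scan $O$ by decreasing $L_i$, and greedily select a maximal subset $I$ whose sets $N(i)$ are disjoint. Each $i\in O\setminus I$ then has a parent $p(i)\in I$ with $d(i,p(i))\le2r$ and $L_{p(i)}\ge L_i$.

While some $i\in I$ has load below $L_i$, reassign to it a client of $N(i)$ that it does not yet serve. These sets are disjoint, so each client moves at most once. Afterwards each $i\in I$ has load in $[L_i,U_i]$.

Give each member of $I$ an empty bag, and process $O\setminus I$ in any order. If the clients of $i$ and those in the bag of $p(i)$ number at least $L_i$, keep $i$ open and make up any shortage from the bag. Otherwise close $i$ and put its clients in the bag. The bag of $p\in I$ always holds fewer than $L_p$ clients. At the end assign them to $p$, whose load becomes at most $2U_p$.

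A client in the bag of $p$ is within $13r$ of $p$, and within $15r$ of every child of $p$. \qed

\section{Violation below $2$ for $k$-Median}\label{sec:barrier}

\noindent{\bf Proof of Theorem~\ref{thm:barrier}:} Take a feasible UkM instance with clients $C$, facilities $F$ and capacities $u_i\le|C|$. An instance of optimum zero is solved greedily, one location at a time. Otherwise guess the longest edge $D$ of an optimal solution. Truncate all distances at $4\alpha|C|D$, and add $D/|C|$ to the distance between any two distinct points. The optimum at most doubles, and an $\alpha$-approximate solution uses no truncated distance. After scaling, the distances lie in $[1,\Delta]$ for a polynomially bounded $\Delta$. It suffices to find an $\alpha$-approximation for this instance.

Let $E=\alpha|C|\Delta$. Since $\beta<2$, there is a polynomially bounded integer $H>|C|$ with $\lceil\beta H\rceil<2H-E$. Build an LUkM instance as follows.
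\begin{itemize}
\item Place $2H$ clients at every point of $C\cup F$.
\item At each $j\in C$, place a facility with $L=U=2H+1$.
\item At each $i\in F$, place a \emph{large} facility with $L=U=2H$. Also place two \emph{small} facilities with $U=H$, whose lower bounds are $H$ and $H-u_i$.
\item Allow $|C|+|F|+k$ open facilities.
\end{itemize}

A UkM solution gives an LUkM solution of the same cost. Open the two small facilities at each $i$ that it opens, the large facility at every other $i$, and the facility at every $j$. Send one client from $i$ to $j$ whenever $i$ serves $j$.

Conversely, the assumed algorithm returns a solution of cost at most $E$. So at every point at least $2H-E$ clients are served locally. Hence the facility at each $j$ is open. One small facility cannot serve that many clients, so each $i$ has its large facility or both small ones open. Call $i$ \emph{used} if its large facility is closed. By the bound on open facilities, at most $k$ points are used.

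View the assignment as a flow on $C\cup F$. The lower bounds are met. So each $j$ has net inflow at least $1$, each used $i$ has net outflow at most $u_i$, and every other $i$ has net outflow at most $0$. Decompose the flow into unit paths, and assign each $j$ to the start of a path that ends at $j$. This is a feasible UkM solution of no greater cost. \qed

\section{Conclusion and Future Work}\label{sec:concl}

All five lower and upper bounded problems of~\cite{GGD} have constant factor approximations without any uniformity assumption. The algorithms respect $k$ and the lower bounds, and violate the upper bounds by a factor of at most $2+\epsilon$.

\medskip\noindent{\bf Future Work:} We have not obtained true approximations, and whether they exist for arbitrary bounds remains open. Theorem~\ref{thm:barrier} is a reduction, not a hardness result. It would be interesting to prove a converse, turning a true approximation for UkM into one for LUkM with violation $1+\epsilon$. The constants in Theorem~\ref{thm:main} also leave much room for improvement.

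\end{document}
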